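\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\mW}{\overline{\mathcal W}}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Lip}{\mathsf{Lip}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}

\title{Iterated projections recover the Wasserstein metric\\ up to a logarithm, but never up to a constant}
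\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At resolution $\delta$, the max-sliced Wasserstein metric on $[0,1]^d$, $d\ge2$, can be smaller than $\W_1$ by a factor $\delta^{-d/2}$. We study what happens when the slicing is iterated, so that the test functions are spectrally normalized networks with $L$ hidden layers, unlimited width and arbitrary $1$-Lipschitz activations of $k$ variables. For $k=1$, a second layer reduces the loss to $\log(1/\delta)$, and for $d\ge3$ this is sharp up to a power of $\log\log(1/\delta)$. On the other hand, no finite number of layers gives strong equivalence unless $k\ge d$. For $k=1$ and every fixed $L\ge2$, the norm needed to approximate Lipschitz functions outside a set of small measure is $(\log(1/\delta))^{1/2+o(1)}$.
\end{abstract}

\section{Introduction}

By Kantorovich duality, the Wasserstein distance of order one between two probability measures on $\R^d$ is
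\[
\W_1(\mu,\nu)=\sup_{f\in\Lip_1}\int f\,d(\mu-\nu),
\]
where $\Lip_1$ is the set of $1$-Lipschitz functions. It is explicit on the line and costly in higher dimension. In practice $\Lip_1$ is therefore replaced by a smaller class. Functions of one linear projection give the max-sliced metric $\mW_1$ of \cite{Des}, functions of $k$ projections give the projection robust metric of \cite{PC}, and neural networks give the metrics used in Wasserstein GANs \cite{ACB,Miy}. The basic question about such a substitute is whether it is strongly equivalent to $\W_1$, that is, comparable to it up to a constant factor.

Bayraktar and Guo \cite{BG} turned this question into one of universal approximation. Strong equivalence of $\mW_1$ and $\W_1$ follows if every $f\in\Lip_1$ is a limit of sums
\begin{equation}\label{eq:ridge}
\sum_i a_if_i(v_i\cdot x),\qquad |v_i|=1,\quad f_i\ \text{$1$-Lipschitz},\quad \sum_i|a_i|\le C_d .
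\end{equation}
They asserted that this is so, but the assertion is now known to be false for $d\ge2$. (The proof applies the uniform boundedness principle to a convergent net, which need not be pointwise bounded.) On the unit ball, Bobkov and G\"otze \cite{BoG} proved $\W_1\le C\mW_1^{2/(d+2)}$, and Niles-Weed and Shkrob \cite{NWS} showed that this exponent is optimal; see \cite{Zig} for other orders. At the opposite extreme, spectrally normalized networks of unbounded depth are dense in $\Lip_1$. This was asked in \cite{ALG} and proved recently by Goujon \cite{Gou} and by Murari, Furuya and Sch\"onlieb \cite{MFS}. Depth bounds for several families of activations appear in \cite{DB}.

This paper treats the range between these extremes. As in \eqref{eq:ridge}, we allow any number of terms, arbitrary Lipschitz profiles and the loss of a constant factor, but we iterate the construction $L$ times. Two steps turn out to replace the polynomial loss by a single logarithm in every dimension. This makes it plausible that a few more steps, or profiles of $d-1$ variables, would remove the loss. We show that they never do.

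The negative result is a form of Vitushkin's theorem on superpositions of functions of fewer variables \cite{VH}, with a bound on the norm in place of a bound on the number of terms. Neither entropy counting nor the empirical measure argument of \cite{BG} is suited to it, because two layers already have the metric entropy of $\Lip_1$. We follow instead, layer by layer, the places and scales at which a network fails to be affine.

Section \ref{sec:main} defines the iterated metrics and states Theorems \ref{thm:main} and \ref{thm:approx}. They are proved in Section \ref{sec:proof}. Two geometric lemmas are deferred to the Appendix.

\section{Main Results}\label{sec:main}

\subsection{Preliminaries}

Throughout, $d\ge2$, $I:=[0,1]^d$, and $o$ is the centre of $I$. We write $\mathcal P(I)$ for the probability measures on $I$. Lipschitz constants refer to Euclidean norms. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the Hilbert--Schmidt norm of a matrix or the volume of a set. The mean of $G$ over a cube $R$ is $[G]_R$. The positive constants $c,C,C_0,\dots$ depend only on $d$, and $c,C$ may change from line to line. We fix a smooth radial probability density $\rho$ supported in the unit ball and put $\rho_h:=h^{-d}\rho(\cdot/h)$. Closures of sets of functions are taken under uniform convergence on $I$.

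\subsection{Iterated Projected Wasserstein Metrics}

A \emph{$k$-layer} is a map $\Phi(y_1,\dots,y_r)=(\varphi_1(y_1),\dots,\varphi_r(y_r))$, where each $\varphi_i:\R^{k_i}\to\R^{n_i}$ is $1$-Lipschitz and $k_i\le k$. The integers $r$ and $n_i$ are unrestricted.

\begin{definition}
Let $\Nc_{k,L}$ be the set of maps on $\R^d$ of the form
\[
A_L\circ\Phi_L\circ A_{L-1}\circ\dots\circ\Phi_1\circ A_0,
\]
where the $\Phi_\ell$ are $k$-layers and the $A_\ell$ are $1$-Lipschitz affine maps. Let $\Cc_{k,L}$ consist of its real-valued elements. For $\mu,\nu\in\mathcal P(I)$, set
\[
\mW^{k,L}(\mu,\nu):=\sup_{f\in\Cc_{k,L}}\int f\,d(\mu-\nu).
\]
\end{definition}

The case $k=1$ contains the spectrally normalized networks with learned activations of \cite{NGBU}. Sorting activations with groups of size $k$ are $k$-layers.

\begin{proposition}\label{prop:basic}
{\rm (i)} The set $\Nc_{k,L}$ increases with $k$ and $L$, and is invariant under $F\mapsto r^{-1}F(x_0+r\,\cdot)$ for $r>0$. If $F_i\in\Nc_{k,L}$, $t_i>0$ and $\sum t_i^2\le1$, then $(t_iF_i)_i\in\Nc_{k,L}$. The set $\Cc_{k,L}$ is convex and symmetric.

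\noindent{\rm (ii)} $\mW^{k,L}$ is a metric with $\mW_1\le\mW^{k,L}\le\W_1$, and it equals $\W_1$ if $k\ge d$. Moreover $\mW^{1,1}\le\sqrt d\,\mW_1$.
\end{proposition}

\begin{proof}
(i) The identity is a $1$-layer. Both $k$-layers and $1$-Lipschitz affine maps are preserved by $T\mapsto tT(\cdot/t)$, which gives the invariance. To obtain $(t_iF_i)_i$, stack the first affine maps with weights $t_i$ and let the remaining maps, so rescaled, act blockwise. Convexity follows from $\sum t_i^2F_i=(t_i)_i\cdot(t_iF_i)_i$.

(ii) Only the last claim needs proof. Up to a constant, $f\in\Cc_{1,1}$ equals $\sum a_i\varphi_i(w_i\cdot x)$ with real $1$-Lipschitz $\varphi_i$, $\sum a_i^2\le1$ and $\sum|w_i|^2\le d$. Hence $f$ has the form \eqref{eq:ridge} with total weight $\sum|a_i||w_i|\le\sqrt d$.
\end{proof}

\subsection{Main Results}

We measure the loss at resolution $\delta$ by
\[
K_{k,L}(\delta):=\inf\big\{K\ge0:\ \W_1\le K\,\mW^{k,L}+\delta\ \text{ on }\mathcal P(I)\times\mathcal P(I)\big\}.
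\]
Strong equivalence means that $K_{k,L}$ stays bounded as $\delta\to0$. By Proposition \ref{prop:basic}, the results of \cite{BoG,NWS} say that $K_{1,1}(\delta)$ is of order $\delta^{-d/2}$. In both theorems below, $0<\delta\le c$ and
\[
\lambda:=\log(1/\delta).
\]

\begin{theorem}\label{thm:main}
{\rm (i)} $K_{k,L}(\delta)\le C\lambda$ for all $k\ge1$ and $L\ge2$. In particular,
\[
\mW^{1,2}\le\W_1\le C\,\mW^{1,2}\log\big(1/\mW^{1,2}\big)\qquad\text{whenever }0<\mW^{1,2}\le c.
\]
{\rm (ii)} If $d\ge3$, then $K_{1,2}(\delta)\ge c\lambda/(\log\lambda)^6$.

\noindent{\rm (iii)} For every $L\ge1$, $\mW^{k,L}$ is strongly equivalent to $\W_1$ if and only if $k\ge d$. More precisely,
\begin{align*}
K_{k,L}(\delta)&\ge c^L\lambda^{c^L}&&\text{if }k<d,\\
K_{1,L}(\delta)&\ge\lambda^{1/2}\exp\big(-C\sqrt{L\log\lambda}\big)&&\text{if }L\le\log\lambda.
\end{align*}
\end{theorem}

The second theorem concerns the approximation problem itself. Let $K^*_L(\delta,\eta)$ be the infimum of those $K\ge0$ for which every $f\in\Lip_1$ admits $F\in\Cc_{1,L}$ with $|\{x\in I:|f(x)-KF(x)|>\delta\}|\le\eta$.

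\begin{theorem}\label{thm:approx}
{\rm (i)} For $0<\eta\le c$ and $2\le L\le\log\lambda$,
\[
\lambda^{1/2}\exp\big(-C\sqrt{L\log\lambda}\big)\le K_L^*(\delta,\eta)\le C(\lambda/\eta)^{1/2}.
\]
{\rm (ii)} There is a compact set $S\subset I$ such that $\dist(\cdot,S)\notin K\overline{\Cc}_{d-1,L}$ for all $K$ and $L$.
\end{theorem}

\begin{remark}
For $k=1$, a bounded loss at resolution $\delta$ thus requires depth at least of order $\log\log(1/\delta)$. The exponent of $\lambda$ is determined for $K_{1,2}$ when $d\ge3$, and for $K_L^*$ at every fixed $L\ge2$. We do not determine it for $K_{1,L}$ when $L\ge3$, or when $L=d=2$; there the bounds leave a gap between $1/2$ and $1$. We make no claim that the exponent $c^L$ is sharp.
\end{remark}

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main} (i)}

Let $b\ge0$ be the tensor cubic B-spline, the fourfold convolution of the indicator of $[-\frac12,\frac12]^d$. It is supported in $[-2,2]^d$ and its integer translates sum to one. Also $b(x)=\sum_ra_rb(2x-r)$, where $(a_r)_{r\in\{-2,\dots,2\}^d}$ is the tensor power of $(1,4,6,4,1)/8$. The $a_r$ are even in $r$ and sum to one over each class modulo $2$.

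Fix $y\in I$. For $\alpha=(j,n)$ with $j\ge0$ and $n\in\Z^d$, set
\[
x_\alpha:=y+2^{-j}n,\qquad b_\alpha(x):=2^{-j}b\big(2^j(x-x_\alpha)\big),\qquad Q_\alpha:=\operatorname{supp}b_\alpha .
\]
We call $j$ the generation of $\alpha$. Given coefficients $(c_\alpha)$, let $s_\alpha$ be the sum of $c_{\alpha'}^2$ over all $\alpha'$ of generation at most $j$ such that $Q_{\alpha'}$ meets $Q_\alpha$.

\begin{proposition}\label{prop:synth}
Suppose that finitely many $c_\alpha$ are nonzero, that they lie in at most $J$ generations, and that $s_\alpha\le\Lambda^2$ whenever $c_\alpha\ne0$. Then $\sum c_\alpha b_\alpha\in2\Lambda\sqrt{8dJ}\;\overline{\Cc}_{1,2}$.
\end{proposition}

The first layer below consists of Fourier features, as in \cite{RR}. The second uses random signs, in the spirit of the shattering construction of \cite{VSS}.

\begin{proof}
\emph{Step 1.} Let $\mathcal A:=\{\alpha:c_\alpha\ne0\}$. We claim that $(8dJ)^{-1/2}(b_\alpha)_{\alpha\in\mathcal A}\in\overline{\Nc}_{1,1}$. By Proposition \ref{prop:basic}, it suffices to approximate $(8d)^{-1/2}(b(x-n))_n$ for $x$ in a bounded set and $n$ in a finite subset of $\Z^d$.

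The Fourier transform of $b$ is $\omega^2$, where $\omega(\xi):=\prod_i\sinc^2\xi_i$ and $\sinc t:=\sin(\pi t)/(\pi t)$. For a large integer $N$ the relevant $n$ are distinct modulo $N$, and Poisson summation gives
\begin{equation}\label{eq:poisson}
b(x-n)=N^{-d/2}\sum_{\xi\in\Z^d/N}\omega(\xi)e^{-2\pi i\xi\cdot n}u_\xi(x),\qquad u_\xi(x):=r_\xi e^{2\pi i\xi\cdot x},\quad r_\xi:=N^{-d/2}\omega(\xi).
\end{equation}
Since $\sum_{m\in\Z}\sinc^2(t+m)=1$, on each class modulo $\Z^d$ we have $\sum\omega(\xi)^2\le1$ and $\sum\omega(\xi)^2|\xi|^2\le d/\pi^2$. The first bound, Cauchy--Schwarz and the unitarity of the discrete Fourier transform show that the linear map applied to $(u_\xi)$ in \eqref{eq:poisson} is a contraction.

For $r_\xi\neq0$, the real and imaginary parts of $u_\xi$ arise by applying the $1$-Lipschitz functions $r_\xi\cos(\cdot/r_\xi)$ and $r_\xi\sin(\cdot/r_\xi)$ to $2\pi r_\xi\,\xi\cdot x$. The matrix of these linear forms has squared norm at most $8\pi^2\sum r_\xi^2|\xi|^2\le8d$. Divide each $r_\xi$ by $\sqrt{8d}$, truncate the uniformly convergent series and take its real part. This proves the claim.

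\emph{Step 2.} At the price of a factor $2$, assume that $c_\alpha>0$ on $\mathcal A$, and normalize $\Lambda=1$. Go through $\mathcal A$ by increasing generation. As $s_\alpha\le1$, we can choose $S_\alpha\subset[0,1]$ of measure $c_\alpha^2$, disjoint from every earlier $S_{\alpha'}$ with $Q_{\alpha'}\cap Q_\alpha\ne\emptyset$.

Let $U$ be uniform on $[0,1]$ and let $\varepsilon_\alpha$ be uniform signs, all independent. The variables $e_\alpha:=\varepsilon_\alpha\mathbf 1_{\{U\in S_\alpha\}}/c_\alpha$ are orthonormal. For each $x$, at most one term of $\sum b_\alpha(x)e_\alpha$ is nonzero. Let $p_i$ be the masses of the finitely many atoms generated by the $e_\alpha$. Then
\[
\sum_\alpha c_\alpha b_\alpha(x)=\E\Big|\sum_\alpha b_\alpha(x)e_\alpha\Big|=\sum_i\sqrt{p_i}\,\Big|\sum_\alpha\sqrt{p_i}\,e_\alpha(i)\,b_\alpha(x)\Big|.
\]
The right side is obtained from $(b_\alpha(x))_\alpha$ by a linear isometry, a layer of absolute values and a linear form of norm one. Step 1 completes the proof.
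\end{proof}

Taking $J=1$ and $c_\alpha=\pm1$ shows that, modulo constants, $\Cc_{1,2}$ has $\delta$-entropy of order $\delta^{-d}$, as claimed in the Introduction.

\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
Let $f\in\Lip_1$. After subtracting a constant and cutting off outside $I$, we may take $f$ to be $C$-Lipschitz and supported in $[-1,2]^d$. Put $f_j:=2^j\sum_nf(x_{j,n})b_{j,n}$, so that $|f-f_j|\le C2^{-j}$. Choose $J\le C\lambda$ with $|f-f_J|\le\delta/2$. The refinement equation gives $f_J=\sum_{j\le J}\sum_nc_{j,n}b_{j,n}$, where $c_{0,n}=f(x_{0,n})$ and, for $j\ge1$,
\begin{equation}\label{eq:coeff}
c_\alpha=2^{j-1}\sum_{r\equiv n\bmod 2}a_r\big(2f(x_\alpha)-f(x_\alpha+2^{-j}r)-f(x_\alpha-2^{-j}r)\big).
\end{equation}
Thus $|c_\alpha|\le C$ and $s_\alpha\le CJ$. Proposition \ref{prop:synth} yields $f_J\in C\lambda\,\overline{\Cc}_{1,2}$, whence $\int f\,d(\mu-\nu)\le C\lambda\,\mW^{1,2}(\mu,\nu)+\delta$.
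\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (ii)}

If $u$ is nearly affine, then any function of $u$ is nearly constant along hyperplanes in the following weak sense. The estimate involves no derivative of that function, which is why we can handle arbitrary activations.

\begin{lemma}\label{lem:null}
Let $w=|w|n$ with $|n|=1$, and let $u\in C^1(\R^d)$, $\theta\in C(\R)$ and $\chi\in C_c^\infty(\R^d;n^\perp)$. Then
\[
|w|\,\Big|\int\theta(u)\dv\chi\Big|\le C\int|\theta(u)|\,|\nabla u-w|\,|\nabla\chi| .
\]
\end{lemma}

\begin{proof}
It suffices to treat $\chi=\chi_0v$ with a unit vector $v\perp n$. If $\Theta'=\theta$, then $\int\theta(u)\partial_nu\,\partial_v\chi_0$ and $\int\theta(u)\partial_vu\,\partial_n\chi_0$ both equal $-\int\Theta(u)\partial_n\partial_v\chi_0$. Hence
\[
|w|\int\theta(u)\partial_v\chi_0=\int\theta(u)\big((|w|-\partial_nu)\partial_v\chi_0+\partial_vu\,\partial_n\chi_0\big).
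\]
Both $\big||w|-\partial_nu\big|$ and $|\partial_vu|$ are at most $|\nabla u-w|$.
\end{proof}

A network on $\R^d$ restricts to a network on $\R^3$, so in the rest of this subsection we take $d=3$. Let $J$ be a large integer and let $B_0$ be the ball of radius $1/3$ about $o$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:psi}
There is $\psi\in C_c^\infty(B_0)$ with $|\psi|\le1$, $|\nabla\psi|\le\frac12$, $|\nabla^2\psi|\le CJ^2$ and $\int\nabla\psi\otimes\nabla\psi=\kappa\,\mathrm{Id}$, $\kappa\ge c$, which has the following property. For all unit vectors $a,n$ there is $\chi\in C_c^\infty(B_0;n^\perp)$ such that
\[
|\partial_a\psi-\dv\chi|\le C/J,\qquad|\nabla\chi|\le C\log J .
\]
\end{lemma}

Put $M:=J^5$. For a cube $R=x_R+\ell I$, let $\psi_R:=\ell\psi((\cdot-x_R)/\ell)$. The children of $R$ are its $M^3$ subcubes of side $\ell/M$. On each of them $\nabla\psi_R$ oscillates by at most $CJ^{-3}$.

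We define random cubes $I=R_0\supset R_1\supset\dots\supset R_J$, in the manner of a Riesz product, together with vectors $v_j$ determined by $R_j$. Set $v_0:=0$. Given $R_j=R$, choose a unit vector $a_R$ with $v_j=-|v_j|a_R$. Let $R_{j+1}$ be the child $R'$ with probability
\begin{equation}\label{eq:trans}
M^{-3}\big(1+a_R\cdot[\nabla\psi_R]_{R'}\big)\ \ge\ \tfrac12M^{-3},
\end{equation}
and set $v_{j+1}:=v_j+[\nabla\psi_R]_{R'}$. For a Lipschitz function $g$, define
\begin{gather*}
D_R(g):=\big[(\partial_{a_R}\psi_R)\nabla g\big]_R,\qquad\Dc(g):=\sum_{j<J}\E|D_{R_j}(g)|,\qquad\sigma(g):=\sum_{j<J}\E\big[a_{R_j}\cdot D_{R_j}(g)\big],\\
\gamma_j:=\big[|\nabla g|^2\big]_{R_j}^{1/2},\qquad\|g\|^2:=\E\Big[\gamma_J^2+J^{-1}\sum_{j<J}\gamma_j^2\Big].
\end{gather*}
The slopes $w_j:=[\nabla g]_{R_j}$ satisfy
\begin{equation}\label{eq:drift}
\E[w_{j+1}-w_j\mid R_j]=D_{R_j}(g)+O(\gamma_jJ^{-3}),
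\end{equation}
so $\Dc(g)$ measures their total drift. A Lipschitz function can have drift almost $J$. We show that ridge functions have bounded drift, and that one more activation adds little to it.

\begin{lemma}\label{lem:f}
There is $f\in\Lip_1$ with $\sigma(f)\ge cJ/\log J$.
\end{lemma}

\begin{proof}
The increment $\Delta:=v_{j+1}-v_j$ satisfies $|\Delta|\le\frac12$ and $\E[a_{R_j}\cdot\Delta\mid R_j]\ge\kappa/2$. Also $|v_{j+1}|\le|v_j|-a_{R_j}\cdot\Delta+|\Delta|^2/(2|v_j|)$. So $|v_j|$ has drift at most $-\kappa/4$ when $|v_j|\ge1/\kappa$, and there $e^{\kappa|v_j|/4}$ does not increase in conditional mean. It follows that $\E e^{\kappa|v_j|/4}\le CJ$. For a suitable $\Lambda=C\log J$, we then have $\max_j|v_j|\le\Lambda$ with probability at least $\frac12$.

Call a cube of generation $j<J$ good if the corresponding $v_0,\dots,v_j$ have norm at most $\Lambda$. Let $f$ be the sum of $\psi_R$ over the good cubes. At any point, $\nabla f$ is within $CJ^{-2}$ of some $v_i$ with $|v_i|\le\Lambda+1$. Thus $f$ is $C\log J$-Lipschitz.

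The ancestors of $R$ contribute $O(J^{-3})$ to $D_R(f)$, because their total gradient oscillates by $O(J^{-3})$ on $R$ and $\nabla\psi_R$ has mean zero. The descendants also contribute $O(J^{-3})$, by integration by parts, because their sum is bounded by $2\ell/M$. Hence $a_R\cdot D_R(f)=\kappa\mathbf 1_{\{R\text{ good}\}}+O(J^{-3})$ and $\sigma(f)\ge cJ$. Dividing $f$ by $C\log J$ gives the lemma.
\end{proof}

\begin{proposition}\label{prop:drift}
If $g$ is a Lipschitz function and $\varphi:\R\to\R$ is $1$-Lipschitz, then
\[
\Dc(\varphi\circ g)\le C(\log J)^4\big(\Dc(g)+\|g\|\big).
\]
\end{proposition}

\begin{proof}
By scaling, assume $\|g\|=1$. Integration by parts shows that $\Dc$ is continuous under uniform convergence, so we may also assume $\varphi\in C^1$. Put $F:=\varphi\circ g$ and note that $\|F\|\le1$.

For $t\ge0$ and $\varrho>0$, let $H(t,\varrho):=t^2/(\varrho+t)$. This is convex and increasing in $t$ and decreasing in $\varrho$. It satisfies $H(t,\varrho)\le t$ and $H(2t,\varrho)\le4H(t,\varrho)$. Set
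\[
\Hc(g):=\sum_{j<J}\E H\big(|w_{j+1}-w_j|,\,J^{-1}+|w_j|\big).
\]

\emph{Step 1.} We first prove a bound of local time type. The function $V(w):=\int_0^{|w|}\log(1+Jr)\,dr$ has Hessian at least $(J^{-1}+|w|)^{-1}\mathrm{Id}$, and $|\nabla V(w)|\le2\log J+|w|/J$. By Taylor's formula and \eqref{eq:drift},
\[
\tfrac12\Hc(g)\le\E V(w_J)+\sum_{j<J}\E\big[(2\log J+\gamma_j/J)(|D_{R_j}(g)|+C\gamma_j/J)\big].
\]
Now use $|w_j|,|D_{R_j}(g)|\le\gamma_j$ and $\|g\|\le1$. The same argument applies to $F$, and we obtain
\begin{equation}\label{eq:bellman}
\Hc(g)\le C(1+\Dc(g))\log J,\qquad\Hc(F)\le C(1+\Dc(F))\log J .
\end{equation}

\emph{Step 2.} Fix $R=R_j$ and rescale it to $I$. Write $w:=[\nabla g]_I$, $y:=[\nabla F]_I$ and $\gamma:=\gamma_j$. On each child $R'$, set $\alpha:=|[\nabla g]_{R'}-w|$ and $\beta:=|[\nabla F]_{R'}-y|$. In this step and the next, $r$ denotes any nonnegative function with $\int_{B_0}r\le C(1+\gamma)/J$.

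Let $h:=J^{-4}$, $u:=g*\rho_h$ and $U:=F*\rho_h$. On the ball of radius $2/5$ about $o$, the functions $g-u$, $F-U$ and $\varphi\circ u-U$ have $L^1$ norm at most $Ch\gamma$. Replacing $\nabla g$ by its means over the children changes $\nabla g*\rho_h$ by at most $C\gamma/(Mh)=C\gamma/J$ in the same norm, and likewise for $F$. In particular,
\begin{equation}\label{eq:gradu}
|\nabla u-w|\le\alpha*\rho_h+r\quad\text{on }B_0 .
\end{equation}
Let $t:=J^{-3}$. For a unit vector $e$, write $\partial_e^tu(x):=(u(x+te)-u(x))/t$. Let $\alpha_e(x)$ and $\beta_e(x)$ be the means of $\alpha*\rho_h$ and $\beta*\rho_h$ over the segment $[x,x+te]$. Since $h/t=1/J$, the preceding bounds give
\begin{equation}\label{eq:quot}
|\partial_e^tu-w\cdot e|\le\alpha_e+r,\qquad|\partial_e^t(\varphi\circ u)-y\cdot e|\le\beta_e+r\quad\text{on }B_0 .
\end{equation}

Choose unit vectors with $w=|w|n$ and $y=|y|n'$. Define $\tilde\varphi(z):=\int_0^1\varphi(z+t|w|\tau)\,d\tau$, so that $|w|\tilde\varphi'(z)=(\varphi(z+t|w|)-\varphi(z))/t$. Since $\varphi$ is $1$-Lipschitz, \eqref{eq:quot} with $e=n$ and $e=n'$ gives
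\[
\big||w|\tilde\varphi'(u)-y\cdot n\big|\le\alpha_n+\beta_n+r,\qquad|y|\le|w|+\alpha_{n'}+\beta_{n'}+r .
\]
Let $s\in[-1,1]$ minimize $\big||w|s-y\cdot n\big|$. Put $\theta:=\tilde\varphi'-s$ and $\varrho:=J^{-1}+|w|+|y|$. Then $|\theta|\le2$ and $|w||\theta|\le\big||w|\tilde\varphi'-y\cdot n\big|$, so
\begin{equation}\label{eq:theta}
\varrho|\theta(u)|\le2(\alpha_n+\beta_n+\alpha_{n'}+\beta_{n'})+r .
\end{equation}
For $z\ge0$ and $0<\eta\le1$, the cases $z\le\varrho$ and $z>\varrho$ show that
\[
|\theta|z\le\eta\varrho\theta^2+4\eta^{-1}H(z,\varrho)\le3\eta H(\varrho|\theta|,\varrho)+4\eta^{-1}H(z,\varrho).
\]
Take $z=|\nabla u-w|$ and apply \eqref{eq:gradu}, \eqref{eq:theta} and Jensen's inequality. This yields
\begin{equation}\label{eq:product}
\int_{B_0}|\theta(u)||\nabla u-w|\le C\eta\int_IH(\beta,\varrho)+\frac C\eta\Big(\int_IH(\alpha,\varrho)+\frac{1+\gamma}J\Big).
\end{equation}

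\emph{Step 3.} Let $\zeta:=\partial_{a_R}\psi$. We have $|\nabla\zeta|\le CJ^2$ and $\int_{B_0}|F-\tilde\varphi\circ u|\le Ct\gamma$. So, by integration by parts, $D_R(F)$ differs by $O(\gamma/J)$ from
\[
\int\zeta\,\nabla(\tilde\varphi\circ u)=s\int\zeta\,\nabla u+\int\zeta\,\theta(u)(\nabla u-w)+w\int\zeta\,\theta(u).
\]
Likewise $\int\zeta\,\nabla u=D_R(g)+O(\gamma/J)$. Apply Lemmas \ref{lem:psi} and \ref{lem:null} to the last term. We get
\[
|D_R(F)|\le|D_R(g)|+C\log J\int_{B_0}|\theta(u)||\nabla u-w|+C\gamma/J .
\]
Insert \eqref{eq:product}, take expectations and sum over $j$. By \eqref{eq:trans}, the integrals over $I$ are at most twice the corresponding conditional expectations. Together with \eqref{eq:bellman}, this gives
\begin{align*}
\Dc(F)&\le\Dc(g)+C\log J\,\big(\eta\Hc(F)+\eta^{-1}(\Hc(g)+1)\big)\\
&\le C_0(\log J)^2\big(\eta\Dc(F)+\eta^{-1}(\Dc(g)+1)\big).
\end{align*}
The choice $\eta:=(2C_0(\log J)^2)^{-1}$ finishes the proof.
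\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
Up to a constant, $f\in\Cc_{1,2}$ equals $\sum a_i\varphi_i\circ g_i$, where $\sum a_i^2\le1$, the $\varphi_i$ are real and $1$-Lipschitz, and $G=(g_i)_i\in\Nc_{1,1}$. As $|\nabla G|^2\le3$, we have $\sum\|g_i\|^2\le6$.

The map $G$ is an affine contraction applied to a family of ridge maps $\phi(w\cdot x)$ with $\sum|w|^2\le3$. If $\chi$ takes values in $w^\perp$, then $\dv\chi$ has zero integral over every plane orthogonal to $w$. So Lemma \ref{lem:psi} gives $|D_R(\phi(w\cdot x))|\le C|w|/J$, where $D_R$ acts on each coordinate. By linearity, $\sum_i|D_R(g_i)|^2\le C/J^2$ for every $R$, and hence $\sum|a_i|\Dc(g_i)\le C$. Proposition \ref{prop:drift} now yields
\[
\sigma(f)\le\Dc(f)\le C(\log J)^4\qquad\text{for all }f\in\Cc_{1,2}.
\]

Integration by parts identifies $\sigma$ with a signed measure on $I$ of mass zero and total variation at most $CJ^2M^{J-1}\le M^J$. Write $\sigma=T(\mu-\nu)$ with $\mu,\nu\in\mathcal P(I)$ and $0<T\le M^J$. With Lemma \ref{lem:f}, we obtain
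\[
\W_1(\mu,\nu)\ge\frac{cJ}{T\log J}\ge2M^{-J},\qquad\mW^{1,2}(\mu,\nu)\le\frac{C(\log J)^4}T .
\]
For $J:=\lfloor\lambda/(5\log\lambda)\rfloor$ we have $\delta\le M^{-J}$. Therefore $K_{1,2}(\delta)\ge cJ/(\log J)^5\ge c\lambda/(\log\lambda)^6$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (iii)}

To pass through many layers we need a quadratic quantity, since the affine maps are controlled only in Euclidean norm. Let $\E_z$ denote the mean over $z$ in the unit ball. For a Lipschitz map $F$, a matrix $A$, a cube $R$ and $h>0$, set
\[
e_h(F,A;x)^2:=\E_z\Big|\frac{F(x+hz)-F(x)}h-Az\Big|^2,\qquad\Ec_h(F,R):=\min_A\int_Re_h(F,A;x)^2\,dx .
\]
The energy $\Ec_h$ vanishes on affine maps and is additive over the coordinates of $F$. It does not increase when an affine contraction is applied to $F$, and it is superadditive in $R$. The next lemma is a variant of Dorronsoro's inequality \cite{Dor}.

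\begin{lemma}\label{lem:carleson}
Let $h_j=N^{-j}$ for an integer $N\ge2$, and let $F$ be $1$-Lipschitz with values in any Euclidean space. Then $\sum_{j\ge1}\sum_R\Ec_{h_j}(F,R)\le C_1$, where $R$ runs over the partition of $I$ into cubes of side $h_{j-1}$.
\end{lemma}

\begin{proof}
Subtract $F(0)$ and cut off outside $[-1,2]^d$, so that $\int|\nabla F|^2\le C$. Let $F_j$ be the part of $F$ with frequencies $|\xi|\le1/h_{j-1}$. On $R$, take $A=[\nabla F_j]_R$. Estimate $(F(x+h_jz)-F(x))/h_j-\nabla F_j(x)z$ by Plancherel's theorem, and $\nabla F_j-A$ by Poincar\'e's inequality. This gives
\[
\sum_R\Ec_{h_j}(F,R)\le C\int|\xi|^2|\hat F(\xi)|^2\min\Big\{h_{j-1}|\xi|,\,1,\,\frac1{h_j|\xi|}\Big\}^2d\xi .
\]
The sum over $j$ of the squared minima is bounded by an absolute constant.
\end{proof}

We next need a sparse pattern on which no line can concentrate. It is constructed in the Appendix.

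\begin{lemma}\label{lem:pattern}
Let $q\ge C$ be an integer and $M:=q^2$. There is a family $\Gc$ of cubes, taken from the partition of $I$ into cubes of side $1/M$, whose union $P$ has volume $p\ge c/q$ and the following property. For each unit vector $v$ there is $\chi\in C_c^\infty((0,1)^d)$ with
\[
\mathbf 1_P\le C/q+\partial_v\chi\quad\text{on }I,\qquad|\nabla\chi|\le Cq^2 .
\]
\end{lemma}

For a cube $R$, let $\Gc(R)$ be the image of $\Gc$ under the dilation and translation taking $I$ to $R$. The following proposition says that an activation can concentrate energy on the pattern only at the expense of energy already present in its input.

\begin{proposition}\label{prop:local}
Let $R$ have side $\ell\ge h$. Let $g:\R^d\to\R^k$ be Lipschitz with $k<d$, and let $\varphi$ be a $1$-Lipschitz map on $\R^k$. Then
\[
\sum_{R'\in\Gc(R)}\Ec_h(\varphi\circ g,R')\le\frac{C_2}q\,\Ec_h(\varphi\circ g,R)+\Lambda\,\Ec_h(g,R)
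\]
with $\Lambda=C(\ell/h)^2$. If $k=1$, this also holds with $\Lambda=Cq^5$.
\end{proposition}

\begin{proof}
Rescale so that $R=I$ and $h\le1$. Let $W$ be an optimal matrix for $\Ec_h(g,I)$. Put $e(x):=e_h(g,W;x)$ and $\bar g:=g*\rho_h$. Integrating $g(x+hz)-g(x)-hWz$ against $\rho(z)$ and against $\nabla\rho(z)$ gives
\begin{equation}\label{eq:mollify}
|g-\bar g|\le Che,\qquad|\nabla\bar g-W|\le Ce .
\end{equation}
For a matrix $A$ and $y\in\R^k$, let
\[
\theta_A(y):=\E_z\Big|\frac{\varphi(y+hWz)-\varphi(y)}h-Az\Big|^2 .
\]
Let $u:\R^d\to\R^k$ be a smooth map, to be chosen. Since $\varphi$ is $1$-Lipschitz,
\[
\big|e_h(\varphi\circ g,A;\cdot)-\theta_A(u)^{1/2}\big|\le r:=e+2|g-u|/h\qquad\text{for every }A .
\]
Choose $A$ to minimize $\int_I\theta_A(u)$, and write $\theta:=\theta_A$. Then
\[
\sum_{R'\in\Gc}\Ec_h(\varphi\circ g,R')\le2\int_P\theta(u)+2\int_Ir^2,\qquad\int_I\theta(u)\le2\Ec_h(\varphi\circ g,I)+2\int_Ir^2 .
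\]
Lemma \ref{lem:pattern} gives $\int_P\theta(u)\le\frac Cq\int_I\theta(u)+\int\theta(u)\partial_v\chi$. It remains to choose $u$ and $v$, and to bound $\int_Ir^2$ and $\int\theta(u)\partial_v\chi$.

For general $k<d$, take $u(x)=Wx+y_0$ with $[u]_I=[\bar g]_I$, and take $v\in\ker W$. Then $\int\theta(u)\partial_v\chi=0$. By \eqref{eq:mollify} and Poincar\'e's inequality, $\int_Ir^2\le Ch^{-2}\int_Ie^2$. This proves the first claim.

For $k=1$, take $u=\bar g$, so that $r\le Ce$. Write $Wz=w\cdot z$ and take $v\perp w$. The function $Az$ is an orthogonal projection, in $L^2$ of the variables $(x,z)$, of a difference quotient bounded by $|w|$. Hence $\E_z|Az|^2\le|w|^2$ and $\theta\le4|w|^2$. If $w=0$, then $\theta=0$. Otherwise Lemma \ref{lem:null} and \eqref{eq:mollify} give
\[
\int\theta(u)\partial_v\chi\le\frac{Cq^2}{|w|}\int_I\theta(u)\,e\le Cq^2\int_I\theta(u)^{1/2}e\le\frac1q\int_I\theta(u)+Cq^5\int_Ie^2 .\qedhere
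\]
\end{proof}

We now iterate the pattern $m$ times in each of $J$ consecutive ranges of scales. Fix $m\ge1$ and set $J:=\lceil p^{-m}\rceil$ and $h_j:=M^{-jm}$. For $1\le j\le J$, let $\Rc_{j,0}$ be the partition of $I$ into cubes of side $h_{j-1}$. For $0\le i<m$, let $\Rc_{j,i+1}:=\bigcup_{R\in\Rc_{j,i}}\Gc(R)$. Define
\[
X_i(F):=\sum_{j=1}^J\sum_{R\in\Rc_{j,i}}\Ec_{h_j}(F,R),\qquad\Xi:=\sup_{f\in\Cc_{k,L}}X_m(f).
\]
Fix a large integer $q_0\ge2C_2$ depending only on $d$.

\begin{proposition}\label{prop:xi}
If $k=1$ and $q\ge q_0$, then $\Xi\le C_1(2C_2/q)^mq^{7L}$. If $k<d$ and $q=q_0$, then $\Xi\le C\,3^L\,2^{-c^Lm}$.
\end{proposition}

\begin{proof}
Given $f\in\Cc_{k,L}$, let $G_0$ be the identity and $G_\ell:=\Phi_\ell\circ A_{\ell-1}\circ G_{\ell-1}$. Put $x_{\ell,i}:=X_i(G_\ell)$. Then $x_{0,i}=0$ and $X_m(f)\le x_{L,m}$. Moreover $x_{\ell,i}$ is nonincreasing in $i$, and $x_{\ell,0}\le C_1$ by Lemma \ref{lem:carleson}. Sum Proposition \ref{prop:local} over the blocks of $\Phi_\ell$ and over the cubes. With $a:=C_2/q\le\frac12$, we get
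\[
x_{\ell,i+1}\le a\,x_{\ell,i}+\Lambda_i\,x_{\ell-1,i},
\]
where $\Lambda_i=CM^{2(m-i)}$ in general and $\Lambda_i=Cq^5\le aq^7$ if $k=1$. In the latter case, induction gives $x_{\ell,i}\le C_1(2a)^iq^{7\ell}$, which is the first claim.

For the second claim, put $y_{\ell,n}:=x_{\ell,m-n}$. Choose an integer $\beta\ge1$, depending only on $d$, with $\Lambda_{m-n}\le2^{\beta n}$ for $n\ge1$. Iterating the recursion gives
\[
y_{\ell,n}\le C_12^{-(n'-n)}+2^{\beta n'+1}y_{\ell-1,n'}\qquad\text{for }n\le n'\le m .
\]
Take $n'=(\beta+2)n$. Induction on $\ell$ shows that $y_{\ell,n}\le3^\ell C_12^{-(\beta+1)n}$ whenever $(\beta+2)^\ell n\le m$. Finally, use $y_{L,0}\le y_{L,n}$ with $n=\lfloor m(\beta+2)^{-L}\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (iii)]
\emph{Step 1.} The union of $\Rc_{j,m}$ has volume $p^m$. It is determined by the base $M$ digits in positions $(j-1)m+1,\dots,jm$, so these $J$ unions are independent under Lebesgue measure. Together they therefore cover volume at least $1-1/e\ge\frac12$. Let $\mathcal Q$ be the family of maximal cubes in $\bigcup_j\Rc_{j,m}$. They have disjoint interiors and total volume at least $\frac12$.

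Pick $Q\in\mathcal Q$ with probability proportional to $|Q|$, and let $h$ be its side. Let $Y$ be uniform on the closed ball of radius $h/16$ about the centre of $Q$. Let $Z$ be independent of $(Q,Y)$ and uniform on $\{\frac14\le|z|\le\frac38\}$. Denote by $S_m$ the union of all these balls. The points $Y\pm hZ$ are at distance at least $h/8$ from the ball of $Q$, and at least $h/16$ from the complement of $Q$. Hence
\begin{equation}\label{eq:dist}
\dist(Y,S_m)=0,\qquad\dist(Y\pm hZ,S_m)\ge h/16 .
\end{equation}
Let $f\in\Cc_{k,L}$, and let $A_Q$ be optimal for $\Ec_h(f,Q)$. The pair $(Y,Z)$ has density at most $C$, so
\begin{equation}\label{eq:flat}
\E\Big|\frac{f(Y\pm hZ)-f(Y)}h\mp A_QZ\Big|^2\le C\,\Xi .
\end{equation}
Put $T:=\E[1/h]\le M^{Jm}$, and define $\mu,\nu\in\mathcal P(I)$ by
\[
\int f\,d\mu:=T^{-1}\E[f(Y+hZ)/h],\qquad\int f\,d\nu:=T^{-1}\E[f(Y)/h].
\]
By \eqref{eq:dist}, $\W_1(\mu,\nu)\ge1/(16T)$. By \eqref{eq:flat} and $\E Z=0$, $\mW^{k,L}(\mu,\nu)\le C\,\Xi^{1/2}/T$. Consequently
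\begin{equation}\label{eq:K}
K_{k,L}(\delta)\ge c\,\Xi^{-1/2}\qquad\text{if }\delta\le M^{-Jm}/64 .
\end{equation}

\emph{Step 2.} As $p\ge c/q$, we have $\log(64M^{Jm})\le(C_3q)^{m+1}$ for some $C_3\ge1$. Let $m$ be the largest integer with $(C_3q)^{m+1}\le\lambda$, so that \eqref{eq:K} applies.

For $k<d$, take $q=q_0$. Then $m\ge c\log\lambda$, and Proposition \ref{prop:xi} gives $K_{k,L}(\delta)\ge c^L\lambda^{c^L}$.

For $k=1$, take $q:=\lceil q_0\exp\sqrt{L^{-1}\log\lambda}\,\rceil$. Then $1\le m\le\sqrt{L\log\lambda}$ and $(C_3q)^{m+2}>\lambda$. For $L\le\log\lambda$, it follows that
\begin{equation}\label{eq:xi}
\Xi\le\lambda^{-1}C^mq^{7L+2}\le\lambda^{-1}\exp\big(C\sqrt{L\log\lambda}\big).
\end{equation}
This proves the second bound. The case $k\ge d$ is covered by Proposition \ref{prop:basic}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}

\begin{proof}[Proof of Theorem \ref{thm:approx} (i)]
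For the upper bound, return to \eqref{eq:coeff} and average over the shift $y\in I$. By Plancherel's theorem,
\begin{align*}
\int_I\sum_\alpha c_\alpha^2|Q_\alpha|\,dy&\le C+C\sum_r\sum_{j\ge1}4^j\big\|2f-f(\cdot+2^{-j}r)-f(\cdot-2^{-j}r)\big\|_{L^2}^2\\
&\le C+C\|\nabla f\|_{L^2}^2\le C,
\end{align*}
because $\sum_j4^j\min\{1,2^{-j}|\xi|\}^4\le C|\xi|^2$. So for some $y$, the function $V:=\sum c_\alpha^2\mathbf 1_{3Q_\alpha}$ has integral at most $C$. Note that $s_\alpha\le V$ on $Q_\alpha$.

Discard from $f_J$ all terms with $s_\alpha>\Lambda^2:=C/\eta$. This alters $f_J$ only on $\{V>\Lambda^2\}$, which has volume at most $\eta$. By Proposition \ref{prop:synth}, the remaining sum lies in $C(\lambda/\eta)^{1/2}\overline{\Cc}_{1,2}$.

For the lower bound, take $q$ and $m$ as in \eqref{eq:xi}. Suppose that $F\in\Cc_{1,L}$ and that $|KF-\dist(\cdot,S_m)|\le\delta$ outside a subset of $I$ of volume at most $\eta$. The three points $Y$ and $Y\pm hZ$ have densities at most $C$. For $\eta\le c$, they therefore all avoid this subset with probability at least $\frac12$. On that event, \eqref{eq:dist} gives
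\[
K\big(F(Y+hZ)+F(Y-hZ)-2F(Y)\big)\ge h/8-4\delta\ge h/16 .
\]
By \eqref{eq:flat}, this second difference divided by $h$ has mean square at most $C\,\Xi$. Thus $K\ge c\,\Xi^{-1/2}$, and \eqref{eq:xi} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx} (ii)]
Take $k=d-1$ and $q=q_0$. Choose disjoint cubes $x_m+r_mI\subset I$ for $m\ge1$, and let $S$ be the closure of $\bigcup_m(x_m+r_mS_m)$. The function $f_m:=r_m^{-1}\dist(x_m+r_m\,\cdot,S)$ satisfies $f_m(Y)=0$ and $f_m(Y+hZ)\ge h/16$, for the same reason as in \eqref{eq:dist}.

Suppose that $\dist(\cdot,S)\in K\overline{\Cc}_{d-1,L}$. By Proposition \ref{prop:basic}, the same is true of every $f_m$. Then \eqref{eq:flat} gives $1/16\le CK\,\Xi^{1/2}$ for all $m$. This is impossible, since $\Xi\to0$ as $m\to\infty$ by Proposition \ref{prop:xi}.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:psi}]
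Let $N:=J^2$. Fix a nonzero smooth radial function $\psi_0$ supported in $\{|x|<\frac12\}$, with $|\nabla\psi_0|\le\frac12$. With independent uniform signs $\varepsilon_z$, put
\[
\psi(x):=N^{-1}\sum_{z\in\Z^3,\ |z/N-o|\le1/8}\varepsilon_z\psi_0(Nx-z).
\]
The terms have disjoint supports, so the first four properties hold for every choice of signs.

Let $\zeta:=\partial_a\psi$, and let $Y$ be uniform on the centred disc of radius $1/8$ in $n^\perp$. Define
\[
\tilde\zeta(x):=\E_Y\,\zeta(x+Y),\qquad\chi(x):=-\E_Y\int_0^1Y\zeta(x+tY)\,dt .
\]
Then $\chi\in C_c^\infty(B_0;n^\perp)$ and $\dv\chi=\zeta-\tilde\zeta$. A change of variables gives $\chi(x)=\int_{n^\perp}\zeta(x+y)\Gamma(y)\,dy$ with $|\Gamma(y)|\le C/|y|$.

For fixed $(x,a,n)$ with $x\in B_0$, both $\tilde\zeta(x)$ and the entries of $\nabla\chi(x)$ are linear in the signs. Only lattice points $z$ within distance $\frac12$ of the plane $Nx+n^\perp$ contribute. At most $C(1+r)^2$ of these lie within distance $r$ of $Nx$. The coefficient of $\varepsilon_z$ is $O(N^{-2})$ in $\tilde\zeta(x)$ and $O((1+|Nx-z|)^{-1})$ in $\nabla\chi(x)$. So the variances are at most $CN^{-2}$ and $C\log N$, respectively. By Hoeffding's inequality, with probability at least $1-N^{-30}$,
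\[
|\tilde\zeta(x)|\le C\sqrt{\log N}/N,\qquad|\nabla\chi(x)|\le C\log N .
\]
Both quantities are $CN^2$-Lipschitz in $(x,a,n)$. A union bound over an $N^{-3}$-net, which has $O(N^{21})$ points, gives signs for which the two bounds hold everywhere.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pattern}]
Let $\Sigma$ be the union of the spheres about $o$ with radii $i/q$, $1\le i\le q/4$. Let $\Gc$ consist of the cubes that meet the $1/M$-neighbourhood of $\Sigma$. That neighbourhood has volume at least $c/q$, so $p\ge c/q$. Put $\tau:=3\sqrt d/M$. Choose a smooth $\omega$ with $\mathbf 1_P\le\omega\le1$ and $|\nabla\omega|\le CM$, supported in the $\tau$-neighbourhood of $\Sigma$. For large $q$, its support lies in $\{|x-o|<\frac13\}$.

We claim that every line integral of $\omega$ is at most $C/q$. A line at distance $s$ from $o$ meets the shell $\{||x-o|-r|\le\tau\}$ in a set of length
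\[
2\big((r+\tau)^2-s^2\big)_+^{1/2}-2\big((r-\tau)^2-s^2\big)_+^{1/2}.
\]
This vanishes if $r<s-\tau$ and is always at most $C\sqrt\tau$. If $r\ge s+i/q$ with $i\ge1$, it is at most $C\tau\sqrt{q/i}$. Summing over the shells gives $C\sqrt\tau+C\tau q\le C/q$, as claimed.

Write $x=o+y+tv$ with $y\perp v$, and fix a smooth probability density $\beta$ supported in $(-\frac13,\frac13)$. Set
\[
\tilde\omega(x):=\beta(t)\int_\R\omega(o+y+sv)\,ds,\qquad\chi(x):=\int_{-\infty}^t(\omega-\tilde\omega)(o+y+sv)\,ds .
\]
Then $\chi$ is supported in $\{|y|\le\frac13,\ |t|\le\frac13\}\subset(0,1)^d$, and $|\nabla\chi|\le CM$. Finally, $\mathbf 1_P\le\omega=\tilde\omega+\partial_v\chi\le C/q+\partial_v\chi$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ALG} C.~Anil, J.~Lucas and R.~Grosse. Sorting out Lipschitz function approximation. \emph{ICML}, 2019.
\bibitem{ACB} M.~Arjovsky, S.~Chintala and L.~Bottou. Wasserstein generative adversarial networks. \emph{ICML}, 2017.
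\bibitem{BG} E.~Bayraktar and G.~Guo. Strong equivalence between metrics of Wasserstein type. \emph{Electron. Commun. Probab.} 26, no.~13, 2021.
\bibitem{BoG} S.~G.~Bobkov and F.~G\"otze. Quantified Cram\'er--Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276.
\bibitem{DB} \emph{Depth bounds for 1-Lipschitz neural networks}. Preprint, arXiv:2612.49038.
\bibitem{Des} I.~Deshpande et al. Max-sliced Wasserstein distance and its use for GANs. \emph{CVPR}, 2019.
\bibitem{Dor} J.~R.~Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.} 95:21--31, 1985.
\bibitem{Gou} A.~Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.
\bibitem{Miy} T.~Miyato, T.~Kataoka, M.~Koyama and Y.~Yoshida. Spectral normalization for generative adversarial networks. \emph{ICLR}, 2018.
\bibitem{MFS} D.~Murari, T.~Furuya and C.-B.~Sch\"onlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.
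\bibitem{NGBU} S.~Neumayer, A.~Goujon, P.~Bohra and M.~Unser. Approximation of Lipschitz functions using deep spline neural networks. \emph{SIAM J. Math. Data Sci.} 5:306--322, 2023.
\bibitem{NWS} J.~Niles-Weed and J.~Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.
\bibitem{PC} F.-P.~Paty and M.~Cuturi. Subspace robust Wasserstein distances. \emph{ICML}, 2019.
\bibitem{RR} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
\bibitem{VSS} G.~Vardi, O.~Shamir and N.~Srebro. The sample complexity of one-hidden-layer neural networks. \emph{NeurIPS}, 2022.
\bibitem{VH} A.~G.~Vitushkin and G.~M.~Henkin. Linear superpositions of functions. \emph{Russian Math. Surveys} 22, 1967.
\bibitem{Zig} A.~Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888.
\end{thebibliography}

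\end{document}
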